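# SHARP DIMENSION BOUNDS FOR STRONGLY QUASICONVEX EQUILIBRIUM PROBLEMS UNDER CONSTRAINTS WITH CONVEX GRAPH: APPLICATION TO QUASICONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ait Mansour, Elakri and Laghdir [Appl. Anal. Optim. 3 (2019), 307–331] obtained a $\frac12$-Hölder estimate, under Lipschitz perturbations of the constraints, for quasimonotone equilibrium problems that are strongly quasiconvex and Lipschitz in the second argument. We study how far this can be improved when the constraints depend on $m$ real parameters and have convex graph, as for $Ax\le\lambda$. If the bifunction is $\beta$-Hölder in the second argument, the Hölder estimate allows the solutions to sweep out a set of dimension $2m/\beta$. We prove that the largest possible dimension is $(m+1)/\beta$. For strongly quasiconvex programs with $\beta$-Hölder objective, the supremum is $2+(m-1)/\beta$. For $\beta=1$ both numbers equal $m+1$, and this bound persists for smoothly perturbed convex inequalities under Slater's condition. For $m=1$ the Hölder estimate has a converse: in a Hilbert space, the graph of every $\frac12$-Hölder curve on a compact interval is the solution path of a Lipschitz strongly quasiconvex program on a bounded set with one moving linear constraint.

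*Mathematics Subject Classification.* 49J40, 49K40, 90C26, 90C31, 28A78.

*Key words and phrases.* Parametric equilibrium problems, strong quasiconvexity, weak quasimonotonicity, Hölder estimates, Hausdorff dimension, quasiconvex programming.

## 1. Introduction

A stability estimate compares two solutions of a perturbed problem. Its exponent may be optimal and still say little about how many different solutions the perturbations can produce. This paper examines both matters for equilibrium problems with moving constraints.

Let $D$ be a convex subset of a real normed space $X$, let $f:D\times D\to\mathbb R$, and let $K_\lambda\subset D$ depend on a parameter $\lambda\in\mathbb R^m$. We write $S_\lambda$ for the set of points $x\in K_\lambda$ such that

$$EP(f,K_\lambda)\qquad f(x,y)\ge0,\quad\forall y\in K_\lambda. \tag{1.1}$$

Suppose that $f$ is quasimonotone, null on the diagonal, and strongly quasiconvex and Lipschitz in $y$, and that $K_\lambda$ is Lipschitz in $\lambda$. By Ait Mansour, Elakri and Laghdir [2, Theorems 4.13 and 5.4], solutions are then unique and satisfy locally

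$$\|x_\lambda-x_{\lambda'}\|\le\varrho\,|\lambda-\lambda'|^{1/2}. \tag{1.2}$$

Their illustration [2, Example 4.15] uses the constraints $Ax\le\lambda$.

Estimates like (1.2) were obtained earlier under strong monotonicity and its variants [3, 4, 20]. The quadratic growth inequality behind (1.2) has since been sharpened in [13, 16], which affects the constant only. The exponent $\frac12$ is known to be optimal for the projection onto a general moving convex set [7]. Additional structure, however, usually gives more. For polyhedral constraints and a strongly monotone Lipschitz operator, the solution is Lipschitz in the right-hand side [21]. In demand theory, concavity of the utility leads to differentiability almost everywhere [17]. It is therefore natural to ask what can be added to (1.2) for the constraints $Ax\le\lambda$.

For one parameter, we show that nothing can be added. In a Hilbert space, the graph of every $\frac12$-Hölder curve, a Peano curve for instance, is a solution path (Corollary 5.3).

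For several parameters, (1.2) can be improved. We prove a one-sided estimate in which $|\lambda-\lambda'|$ is replaced by a single component of $\lambda-\lambda'$ (Proposition 3.3). As a result, only one of the $m$ parameters can count twice in the dimension of the set of solutions. We allow $f(x,\cdot)$ to be $\beta$-Hölder with $0<\beta\le1$. This condition is formulated as $(\mathcal A_6)$ in [2], where it is used with $\beta=1$. When $\lambda\mapsto K_\lambda$ is Lipschitz with convex graph, the Hausdorff dimension of $\{x_\lambda\}$ obeys the following bounds.

| Class of problems | Upper bound | Sharpness |
|---|---|---|
| Any $\frac\beta2$-Hölder solution map | $2m/\beta$ | |
| Equilibrium problems | $(m+1)/\beta$ (Theorem 4.1) | attained |
| Strongly quasiconvex programs | $2+(m-1)/\beta$ (Theorem 5.1) | attained if $\beta=1$, approached if $\beta<1$ |
| Strongly convex programs | $m$ (Remark 5.7) | |

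The first and last lines are standard and are given for comparison. To our knowledge, the other two are new. Their sharpness is shown in finite dimension with $m$ moving linear inequalities. For $\beta<1$, they separate equilibrium problems from optimization problems.

Two classical ideas are adapted in the proofs. The passage to an outer parallel body comes from Dudley [10] and Bronshtein and Ivanov [8]. The configurations to which we apply it are non-transitive analogues of the convexly separated sequences of [5]. The construction of an objective as an envelope of one function per prescribed solution goes back to Afriat [1]; see [14] for a strictly concave version.

Section 2 contains the assumptions and some geometric facts. The one-sided estimate is proved in Section 3. Section 4 gives the upper bounds and the examples for equilibrium problems, and Section 5 does the same for quasiconvex programs.

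## 2. Preliminaries

Throughout, $\Lambda\subset\mathbb R^m$ is open and convex, $\Lambda_0\subset\Lambda$ is compact, and $|\cdot|$ is the Euclidean norm of $\mathbb R^m$, with closed unit ball $\bar B$. We fix $r_0>0$ such that
$$\Lambda_1:=\operatorname{conv}\Lambda_0+r_0\bar B\subset\Lambda,$$
and we put $S(\Lambda_0)=\bigcup_{\lambda\in\Lambda_0}S_\lambda$. The letters $c,C$ denote positive constants that may depend on the data but not on $\varepsilon$.

### 2.1. Generalized convexity and standing assumptions

A function $g:D\to\mathbb R$ is *$\alpha$-strongly quasiconvex* if
$$g(\theta x+(1-\theta)y)\le\max\{g(x),g(y)\}-\alpha\theta(1-\theta)\|x-y\|^2$$
for all $x,y\in D$ and $\theta\in[0,1]$. Two consequences of the definition will be used. A finite-valued supremum of such functions is $\alpha$-strongly quasiconvex. Also, if all difference quotients of $\varphi:\mathbb R\to\mathbb R$ are at least $b>0$, then $\varphi\circ g$ is $b\alpha$-strongly quasiconvex.

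As in [2, 9], $f$ is *$\mu$-weakly quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le\mu\|x-y\|^2$. It is *quasimonotone* if this holds with $\mu=0$. Our assumptions are the following.

$(\mathcal C_1)$ There is $\alpha>0$ such that, for all $x\in D$, $f(x,x)=0$ and $f(x,\cdot)$ is $\alpha$-strongly quasiconvex.

$(\mathcal C_2)$ There are $R>0$ and $\beta\in(0,1]$ such that $|f(x,y)-f(x,y')|\le R\|y-y'\|^\beta$ for all $x,y,y'\in D$.

$(\mathcal C_3)$ $f$ is $\mu$-weakly quasimonotone for some $\mu\ge0$ with $\kappa:=\frac\alpha4-\mu>0$.

$(\mathcal C_4)$ The sets $K_\lambda$, $\lambda\in\Lambda$, are nonempty, the graph $\{(\lambda,x):x\in K_\lambda\}$ is convex, and there is $L>0$ such that $d(x,K_{\lambda'})\le L|\lambda-\lambda'|$ for all $\lambda,\lambda'\in\Lambda$ and $x\in K_\lambda$.

**Remark 2.1.** At the midpoint of a segment of length $d$ in $D$, conditions $(\mathcal C_1)$ and $(\mathcal C_2)$ give $\frac\alpha4d^2\le Rd^\beta$. Hence $D$ is bounded. This is why we impose these conditions on $D$, whereas [2] states them on $X$. The proof of [2, Theorem 4.13] uses them only on $D$.

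### 2.2. Packing numbers and dimension

For $E\subset X$, let $N(E,\varepsilon)$ be the largest number of points of $E$ with mutual distances at least $\varepsilon$. Such points are called *$\varepsilon$-separated*. We write $\mathcal H^d$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension.

If $N(E,\varepsilon)\le C\varepsilon^{-d}$ for small $\varepsilon$, then $\mathcal H^d(E)<\infty$. In the other direction we use the mass distribution principle [11]: if $E$ carries a probability measure that gives mass at most $C\varepsilon^d$ to every set of diameter $\varepsilon$, then $\mathcal H^d(E)>0$.

**Lemma 2.2.** *Let $0<\delta\le\rho$. In $\mathbb R^m$, let $B_1$ be a ball of radius at least $\rho$, and let $B_2$ be another such ball or a half-space. If $B_1\cap B_2$ meets their common axis in a segment of length $\delta$, then*
$$\operatorname{vol}(B_1\cap B_2)\ge c_m\,\rho^{(m-1)/2}\delta^{(m+1)/2},$$
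*where $c_m>0$ depends only on $m$.*

*Proof.* A point of the middle half of the segment lies in each of the two sets at a depth $\tau\in[\delta/4,3\delta/4]$. The cross-section of a ball of radius $a\ge\rho$ at this depth has squared radius $2a\tau-\tau^2\ge a\tau\ge\rho\delta/4$. So $B_1\cap B_2$ contains an open cylinder of height $\delta/2$ and radius $\sqrt{\rho\delta}/2$. □

## 3. Separation and uniqueness

We first attach to each solution a unit vector in the parameter space. It plays the role of a Lagrange multiplier.

**Lemma 3.1.** *Assume $(\mathcal C_1)$ and $(\mathcal C_4)$. For $\lambda\in\Lambda$ and $x\in S_\lambda$, there is a unit vector $\nu\in\mathbb R^m$ such that*
$$\zeta\in\Lambda,\quad y\in K_\zeta,\quad f(x,y)<0\quad\Longrightarrow\quad\langle\nu,\zeta-\lambda\rangle\le0. \tag{3.1}$$

*Proof.* The set $\{y:f(x,y)<0\}$ and the graph of $K$ are convex. Hence so is the set of those $\zeta\in\Lambda$ for which some $y\in K_\zeta$ satisfies $f(x,y)<0$. This set does not contain $\lambda$, so the separation theorem in $\mathbb R^m$ applies. If it is empty, any unit vector will do. □

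**Lemma 3.2.** *Assume $(\mathcal C_1)$ and $(\mathcal C_3)$, and let $x,x'\in D$. After exchanging $x$ and $x'$ if necessary,*
$$f\Big(x,\frac{x+x'}2\Big)\le-\kappa\|x-x'\|^2. \tag{3.2}$$

*Proof.* By $(\mathcal C_3)$, one of $f(x,x')$ and $f(x',x)$ is at most $\mu\|x-x'\|^2$, say the first. Apply $(\mathcal C_1)$ to $f(x,\cdot)$ at the midpoint of $x$ and $x'$. □

**Proposition 3.3.** *Assume $(\mathcal C_1)$–$(\mathcal C_4)$. There is $c_0>0$ with the following property. If $\lambda,\lambda'\in\Lambda_0$, and $x\in S_\lambda$ and $x'\in S_{\lambda'}$ are distinct, then the vectors $\nu,\nu'$ given by Lemma 3.1 satisfy*
$$c_0\|x-x'\|^{2/\beta}\le\max\{\langle\nu,\lambda-\lambda'\rangle,\ \langle\nu',\lambda'-\lambda\rangle\}. \tag{3.3}$$
*In particular, for $\lambda\in\Lambda_0$ the set $S_\lambda$ has at most one point $x_\lambda$, and $\lambda\mapsto x_\lambda$ is $\frac\beta2$-Hölder on the part of $\Lambda_0$ where it is defined.*

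*Proof.* Put
$$c_0=2\min\{r_0(\operatorname{diam}D)^{-2/\beta},\ L^{-1}(\kappa/R)^{1/\beta}\},\qquad \rho=\tfrac12c_0\|x-x'\|^{2/\beta}.$$
Then $\rho\le r_0$ and $R(L\rho)^\beta\le\kappa\|x-x'\|^2$. By symmetry we may assume (3.2).

The point $z=\frac12(x+x')$ belongs to $K_{\bar\lambda}$, where $\bar\lambda=\frac12(\lambda+\lambda')$. Let $0\le\tau<\rho$ and $\zeta=\bar\lambda+\tau\nu\in\Lambda$. By $(\mathcal C_4)$ there is $y\in K_\zeta$ with $\|y-z\|<L\rho$. Then $f(x,y)<0$ by $(\mathcal C_2)$ and (3.2). Thus (3.1) gives $\langle\nu,\lambda-\lambda'\rangle\ge2\tau$, and (3.3) follows as $\tau\to\rho$.

The last assertions hold because the right-hand side of (3.3) is at most $|\lambda-\lambda'|$. □

## 4. Quantitative stability

### 4.1. Constraints with convex graph

The Hölder estimate alone gives $N(S(\Lambda_0),\varepsilon)\le C\varepsilon^{-2m/\beta}$. The absence of absolute values in (3.3) allows a better count.

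**Theorem 4.1.** *Under $(\mathcal C_1)$–$(\mathcal C_4)$,*
$$N(S(\Lambda_0),\varepsilon)\le C\varepsilon^{-(m+1)/\beta},\qquad0<\varepsilon\le1.$$
*In particular, $\mathcal H^{(m+1)/\beta}(S(\Lambda_0))<\infty$.*

*Proof.* Let $x_1,\dots,x_N$ be $\varepsilon$-separated solutions, with parameters $\lambda_i\in\Lambda_0$ and vectors $\nu_i$ from Lemma 3.1. For $0<\delta\le1$, consider the caps
$$E_i(\delta)=\{\zeta\in\lambda_i+\bar B:\ \langle\nu_i,\zeta-\lambda_i\rangle>1-\delta\}.$$
If $\langle\nu_i,\lambda_i-\lambda_j\rangle\ge\delta$, then every $\zeta\in E_i(\delta)$ satisfies $\langle\nu_i,\zeta-\lambda_j\rangle>1$. Therefore
$$\langle\nu_i,\lambda_i-\lambda_j\rangle\ge\delta\quad\Longrightarrow\quad E_i(\delta)\cap(\lambda_j+\bar B)=\emptyset. \tag{4.1}$$

Take $\delta=\min\{1,c_0\}\,\varepsilon^{2/\beta}$. For $i\ne j$, (3.3) shows that (4.1) applies to $(i,j)$ or to $(j,i)$. So the caps are pairwise disjoint. They lie in $\Lambda_0+\bar B$, and Lemma 2.2 gives $Nc_m\delta^{(m+1)/2}\le\operatorname{vol}(\Lambda_0+\bar B)$. □

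**Remark 4.2.** Lipschitz continuity of $K$ alone is not sufficient. Let $\Lambda$ be an open ball of diameter $1$. The kernel $e^{-|\lambda-\zeta|/2}$ is positive definite [19], so it equals $\langle u(\lambda),u(\zeta)\rangle$ for some unit vectors $u(\lambda)$ of a Hilbert space. The sets
$$K_\lambda=\overline{\operatorname{conv}}\{(1+|\lambda-\zeta|)\,u(\zeta):\zeta\in\Lambda\}$$
are $1$-Lipschitz in $\lambda$ for the Hausdorff distance. Since $(1+h)e^{-h/2}\ge1$ on $[0,1]$, we have $\langle u(\lambda),\cdot\rangle\ge1$ on $K_\lambda$. Hence $u(\lambda)$ minimizes $\|\cdot\|^2$ over $K_\lambda$. As $\|u(\lambda)-u(\zeta)\|^2$ is comparable to $|\lambda-\zeta|$, these minimizers form a set of dimension $2m$.

### 4.2. Smoothly perturbed inequality constraints

For $\beta=1$, convexity of the graph can be replaced by smoothness in the parameter. This covers systems $A(\lambda)x\le b(\lambda)$.

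**Theorem 4.3.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$ with $\beta=1$. Let $K_\lambda=\{x\in D:h_j(\lambda,x)\le0,\ 1\le j\le J\}$, where:*

i) *each $h_j$ is convex in $x$ and differentiable in $\lambda$, and $\nabla_\lambda h_j$ is Lipschitz on $\Lambda\times D$;*

ii) *there is $\gamma>0$ such that, for each $\lambda\in\Lambda_0$, some $\hat x_\lambda\in D$ satisfies $h_j(\lambda,\hat x_\lambda)\le-\gamma$ for all $j$.*

*Then $N(S(\Lambda_0),\varepsilon)\le C\varepsilon^{-(m+1)}$ for $0<\varepsilon\le1$.*

*Proof.* Let $\lambda\in\Lambda_0$ and $x\in S_\lambda$. The system $h_j(\lambda,y)<0$, $1\le j\le J$, has no solution in the convex set $P=\{y\in D:f(x,y)<0\}$. By the theorem of the alternative for convex inequalities [12], some convex combination $h$ of the $h_j$ satisfies $h(\lambda,\cdot)\ge0$ on $P$. Fix one such $h$ for each pair $(\lambda,x)$.

Let $\lambda'\in\Lambda_0$, $x'\in S_{\lambda'}$ and $d=\|x-x'\|>0$, and suppose that (3.2) holds. Put $z=\frac12(x+x')$ and $\theta=c_1d^2$, where $c_1>0$ satisfies $c_1(\operatorname{diam}D)^2<1$ and $c_1R\operatorname{diam}D<\kappa$. Then $(1-\theta)z+\theta\hat x_\lambda\in P$, so convexity gives $h(\lambda,z)\ge\theta\gamma$. Since $h(\lambda,x)\le0$, it follows that $h(\lambda,x')\ge2\theta\gamma$. Using $h(\lambda',x')\le0$ and i), we obtain
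$$2c_1\gamma d^2\le h(\lambda,x')-h(\lambda',x')\le\langle\nabla_\lambda h(\lambda,x),\lambda-\lambda'\rangle+C|\lambda-\lambda'|\,(|\lambda-\lambda'|+d).$$
By Young's inequality,
$$c_1\gamma d^2\le\langle\nabla_\lambda h(\lambda,x),\lambda-\lambda'\rangle+C_1|\lambda-\lambda'|^2.$$
Put $w=\nabla_\lambda h(\lambda,x)/(2C_1)$ and $c_2=\min\{1,c_1\gamma/C_1\}$. Then
$$|\lambda+w-\lambda'|^2\ge|w|^2+c_2d^2. \tag{4.2}$$
The vectors $w$ are uniformly bounded. By Lemma 3.2, any two distinct solutions satisfy (4.2) in at least one order.

We now split an $\varepsilon$-separated family of solutions according to the size of $|w|$.

*First case: $|w|\le\varepsilon$.* For two such solutions, (4.2) gives $|\lambda-\lambda'|\ge c_2\varepsilon/3$. So there are at most $C\varepsilon^{-m}$ of them.

*Second case: $\rho<|w|\le2\rho$, where $\rho=2^l\varepsilon$ and $l\ge0$ is an integer.* Here (4.2) gives $|\lambda+w-\lambda'|\ge|w|+\delta$, with $\delta=c_2\varepsilon^2/(5\rho)\le\rho/5$. By the triangle inequality, the set
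$$\{\zeta:\ |\zeta-\lambda|\le\rho/2,\quad|\zeta-\lambda-w|<|w|-\rho/2+\delta\}$$
does not meet $\lambda'+\frac\rho2\bar B$. These sets are therefore pairwise disjoint within the class. They lie in a fixed bounded set, and each has volume at least $c\,\varepsilon^{m+1}/\rho$ by Lemma 2.2. So the class has at most $C\rho\,\varepsilon^{-(m+1)}$ members.

The values of $\rho$ that occur are bounded and lie in a geometric progression of ratio $2$. Their sum is therefore bounded independently of $\varepsilon$, and the result follows. □

### 4.3. Sharpness under linear constraints

Put $k=1/\beta\ge1$. Our examples are built from one function of two real variables. For $\beta=1$ it is simply $\Xi(a,\sigma)=a+\sigma$.

**Lemma 4.4.** *There is a quasiconvex function $\Xi:\mathbb R\times[0,\infty)\to\mathbb R$ such that, for all $h\ge0$:*

i) $0\le\Xi(a+h,\sigma)-\Xi(a,\sigma)\le2h^\beta$;

ii) $h/(2k-1)\le\Xi(a,\sigma+h)-\Xi(a,\sigma)\le h$;

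iii) $\Xi(a,\sigma)=\sigma-(-a)^\beta\le0$ *whenever* $a\le-\sigma^k$.

*Proof.* For $\tau\in\mathbb R$ and $\sigma\ge0$, let
$$\Theta(\tau,\sigma)=\begin{cases}(\sigma-\tau)^k,&\sigma\ge2\tau,\\ \tau^k+k\tau^{k-1}(\sigma-2\tau),&\sigma<2\tau.\end{cases}$$
This function is $C^1$. It is convex in $\sigma$, because the second expression is a tangent line to the first. Differentiation gives $\partial_\sigma\Theta=k\max\{\sigma-\tau,\tau\}^{k-1}$. In the first region $-\partial_\tau\Theta=\partial_\sigma\Theta$, and in the second
$$-\partial_\tau\Theta=k\tau^{k-1}+k(k-1)\tau^{k-2}(2\tau-\sigma).$$
Consequently,
$$k|\tau|^{k-1}\le\partial_\sigma\Theta\le-\partial_\tau\Theta\le(2k-1)\,\partial_\sigma\Theta. \tag{4.3}$$

So $\Theta(\cdot,\sigma)$ is a decreasing bijection of $\mathbb R$. Define $\Xi(a,\sigma)$ as the unique $\tau$ with $a+\Theta(\tau,\sigma)=0$. The sublevel sets $\{\Xi\le\tau\}=\{(a,\sigma):a+\Theta(\tau,\sigma)\le0\}$ are convex.

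Integrating (4.3) gives $|\Theta(\tau,\sigma)-\Theta(\tau',\sigma)|\ge2^{1-k}|\tau-\tau'|^k$, which implies i). It also gives
$$\Theta(\tau+h,\sigma+h)\le\Theta(\tau,\sigma)\le\Theta\big(\tau+\tfrac h{2k-1},\sigma+h\big),$$
which implies ii). Finally, if $a\le-\sigma^k$, then $\tau=\sigma-(-a)^\beta$ is nonpositive and $\Theta(\tau,\sigma)=-a$. This is iii). □

**Lemma 4.5.** *Let $X$ be a Hilbert space, $n\in X$ and $\eta>0$. The function*
$$F_{n,\eta}(w)=\Xi(\langle n,w\rangle,\eta\|w\|^2)$$
*is $\frac\eta{2k-1}$-strongly quasiconvex. It is $\beta$-Hölder on bounded sets, uniformly for bounded $n$. Moreover, $F_{n,\eta}(0)=0$, and $F_{n,\eta}(w)\ge0$ whenever $\langle n,w\rangle\ge0$.*

*Proof.* Combine the identity
$$\|\theta w+(1-\theta)w'\|^2=\theta\|w\|^2+(1-\theta)\|w'\|^2-\theta(1-\theta)\|w-w'\|^2$$
with the lower bound in Lemma 4.4 ii) and the quasiconvexity of $\Xi$. This gives the first assertion. The upper bounds in i) and ii) give the second. The last holds because $\Xi(0,0)=0$ and $\Xi$ is nondecreasing in each variable. □

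**The model constraints.** Let $B_Y$ be a closed ball of a Hilbert space $Y$, and give $X=\mathbb R^m\times Y$ its Hilbert norm. Put
$$\Lambda=(-m-1,m+1)^m,\qquad D=\overline\Lambda\times B_Y,\qquad K_\lambda=\{(p,y)\in D:\ p\le\lambda\}, \tag{4.4}$$
where the inequality is coordinatewise. The graph is convex. Replacing $p$ by the coordinatewise minimum of $p$ and $\lambda'$ shows that $(\mathcal C_4)$ holds with $L=1$.

For $s=(\xi,t)\in I:=[0,1]^{m-1}\times[0,1]$, put
$$\lambda_s=(-\xi,\ |\xi|^2-t)\in\Lambda,\qquad n_s=\big((-2\xi,-1),\,0\big)\in X.$$
We take $\Lambda_0=\{\lambda_s:s\in I\}$, which is compact and has nonempty interior. For $m=1$ the variable $\xi$ is absent and $\Lambda_0=[-1,0]$. Since the coordinates of $(-2\xi,-1)$ are nonpositive,
$$\langle n_s,z-(\lambda_s,y)\rangle\ge0\qquad\text{for all }z\in K_{\lambda_s},\ y\in Y. \tag{4.5}$$

For $s'=(\xi',t')$, let $\Delta(s,s')=|t-t'|+|\xi-\xi'|^2$. We call a map $u:I\to B_Y$ *admissible* if
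$$\|u(s)-u(s')\|^2\le C\,\Delta(s,s')^\beta\qquad\text{for all }s,s'\in I.$$
For such a map, put $x_s=(\lambda_s,u(s))\in K_{\lambda_s}$. Since $|\lambda_s-\lambda_{s'}|^2\le C\Delta(s,s')$ and $\Delta\le m$, we can fix $\eta>0$ such that
$$\eta\|x_s-x_{s'}\|^2\le\tfrac12\Delta(s,s')^\beta. \tag{4.6}$$
A direct computation gives
$$\langle n_s,x_{s'}-x_s\rangle=t'-t-|\xi-\xi'|^2. \tag{4.7}$$

**Theorem 4.6.** *Consider the constraints (4.4). For every admissible $u$, there is an upper semicontinuous quasimonotone bifunction $f$ that satisfies $(\mathcal C_1)$ and $(\mathcal C_2)$, and for which $S_{\lambda_s}=\{x_s\}$ for all $s\in I$.*

*Proof.* Let $\psi(r)=\frac23r$ for $r\ge0$ and $\psi(r)=2r$ for $r\le0$. For $z\in D$, define
$$q_s(z)=\langle n_s,z-x_s\rangle+(\eta\|z-x_s\|^2)^k,\qquad G(z)=\max_{s=(\xi,t)\in I}\{t+\psi(q_s(z))\}. \tag{4.8}$$
Let $M(z)\subset I$ be the set of maximizers. It is nonempty and compact, and $M$ has closed graph.

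By (4.6) and (4.7), $q_s(x_{s'})\le t'-t+\frac12|t'-t|$. Hence $t+\psi(q_s(x_{s'}))\le t'$, with equality for $s=s'$. So $G(x_s)=t$ and $s\in M(x_s)$. Define
$$f(z,z')=\max_{s\in M(z)}F_{\nabla q_s(z),\,\eta/4}(z'-z).$$
The gradients $\nabla q_s(z)$ are bounded and continuous on $I\times D$. Therefore $f$ is upper semicontinuous, and it satisfies $(\mathcal C_1)$ and $(\mathcal C_2)$ by Lemma 4.5.

We next check quasimonotonicity. For $a,b\in X$, the parallelogram law gives
$$\Big\|\frac{a+b}2\Big\|^{2k}+\Big\|\frac{a-b}2\Big\|^{2k}\le\Big(\frac{\|a\|^2+\|b\|^2}2\Big)^k\le\frac{\|a\|^{2k}+\|b\|^{2k}}2.$$
Bound the first term from below by the tangent to $\|\cdot\|^{2k}$ at $a$, and take $a=z-x_s$, $b=z'-x_s$. This yields
$$q_s(z')-q_s(z)\ge\langle\nabla q_s(z),z'-z\rangle+\big(\tfrac\eta4\|z'-z\|^2\big)^k. \tag{4.9}$$
Suppose that $G(z')\le G(z)$, and let $s\in M(z)$. Then
$$t+\psi(q_s(z'))\le G(z')\le G(z)=t+\psi(q_s(z)),$$
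so $q_s(z')\le q_s(z)$. By (4.9) and Lemma 4.4 iii), $f(z,z')\le0$. Thus, for any two points, one of $f(z,z')$ and $f(z',z)$ is nonpositive. This is quasimonotonicity.

Finally, $s\in M(x_s)$ and $\nabla q_s(x_s)=n_s$. By (4.5) and Lemma 4.5, $f(x_s,\cdot)\ge0$ on $K_{\lambda_s}$. Uniqueness follows from Proposition 3.3. □

**Corollary 4.7.** *For every $m\ge1$ and $\beta\in(0,1]$, there is a finite-dimensional problem with constraints (4.4) that satisfies $(\mathcal C_1)$–$(\mathcal C_4)$ with $\mu=0$, and for which*
$$0<\mathcal H^{(m+1)/\beta}(S(\Lambda_0))<\infty.$$

*Proof.* By Assouad's theorem [6], for $0<e<1$ there is a map $\iota_e$ from $[0,1]$ into a Euclidean space such that $\|\iota_e(t)-\iota_e(t')\|$ lies between two positive multiples of $|t-t'|^e$. For $e=1$, take the identity. Put
$$u(\xi,t)=\big(\iota_\beta(\xi_1),\dots,\iota_\beta(\xi_{m-1}),\ \iota_{\beta/2}(t)\big), \tag{4.10}$$
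and let $B_Y$ be a ball containing its range. Then $\|u(s)-u(s')\|^2$ is comparable to $\Delta(s,s')^\beta$. So Theorem 4.6 applies, and
$$\|x_s-x_{s'}\|\le\varepsilon\quad\Longrightarrow\quad|\xi-\xi'|\le C\varepsilon^{1/\beta}\ \text{ and }\ |t-t'|\le C\varepsilon^{2/\beta}. \tag{4.11}$$
The image of Lebesgue measure on $I$ under $s\mapsto x_s$ thus gives mass at most $C\varepsilon^{(m+1)/\beta}$ to every set of diameter $\varepsilon$. The mass distribution principle gives the lower bound, and Theorem 4.1 gives the upper one. □

The constraints (4.4) also satisfy i) and ii) of Theorem 4.3, so the exponent of that theorem is sharp as well.

## 5. Application to parametric quasiconvex programming

Let $g:D\to\mathbb R$ be $\alpha$-strongly quasiconvex, with $\alpha>0$, and $\beta$-Hölder with constant $R$. The bifunction $f_g(x,y)=g(y)-g(x)$ satisfies $(\mathcal C_1)$–$(\mathcal C_3)$ with $\mu=0$, and $S_\lambda=\operatorname{Argmin}_{K_\lambda}g$. For $\beta<1$, Theorem 4.1 can be improved by sorting the solutions according to their objective values.

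**Theorem 5.1.** *Let $g$ be as above, and assume $(\mathcal C_4)$. Then, for $0<\varepsilon\le\frac12$,*
$$N(S(\Lambda_0),\varepsilon)\le\begin{cases}C\varepsilon^{-2-(m-1)/\beta},&m\ge2,\\ C\varepsilon^{-2}\log(1/\varepsilon),&m=1.\end{cases}$$
*In particular, $\dim_HS(\Lambda_0)\le2+(m-1)/\beta$.*

*Proof.* After rescaling the parameter, we may assume that $\operatorname{diam}\Lambda_1\le\frac12$. Put $h=\alpha\varepsilon^2/64$. By Remark 2.1, $g$ is bounded, so its range is covered by at most $C\varepsilon^{-2}$ intervals $[\ell,\ell+h]$. Fix one of them. Let $x_1,\dots,x_N$ be $\varepsilon$-separated solutions with values in this interval, with parameters $\lambda_i\in\Lambda_0$ and vectors $\nu_i$ from Lemma 3.1.

The set
$$Q=\{\zeta\in\Lambda_1:\ g(y)\le\ell+2h\text{ for some }y\in K_\zeta\}$$
is convex and contains every $\lambda_i$. Put
$$\delta_i=\sup_{\zeta\in Q}\langle\nu_i,\zeta-\lambda_i\rangle,\qquad\delta_*=\min\{r_0,\ L^{-1}(h/R)^{1/\beta}\}.$$
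By $(\mathcal C_4)$ and the Hölder condition, $\lambda_i+\tau\nu_i\in Q$ for $0\le\tau<\delta_*$. Hence
$$c\,\varepsilon^{2/\beta}\le\delta_*\le\delta_i\le\tfrac12.$$

We claim that
$$\langle\nu_i,\lambda_i-\lambda_j\rangle\ge\delta_i/2\qquad\text{for all }j\ne i. \tag{5.1}$$
Choose $\zeta\in Q$ with $\langle\nu_i,\zeta-\lambda_i\rangle>\delta_i/2$, and $y\in K_\zeta$ with $g(y)\le\ell+2h$. Let $j$ be any index with $\langle\nu_i,\lambda_i-\lambda_j\rangle<\delta_i/2$. Then $\langle\nu_i,\frac12(\zeta+\lambda_j)-\lambda_i\rangle>0$, and $\frac12(y+x_j)\in K_{(\zeta+\lambda_j)/2}$. By (3.1) and strong quasiconvexity,
$$\ell\le g(x_i)\le g\Big(\frac{y+x_j}2\Big)\le\ell+2h-\frac\alpha4\|y-x_j\|^2.$$
So $\|y-x_j\|\le\varepsilon/\sqrt8$. The same argument applies to the index $i$ itself. Hence $\|x_i-x_j\|<\varepsilon$, which forces $j=i$. This proves (5.1).

By (4.1) and (5.1), the caps $E_i(\delta_i/2)$ are pairwise disjoint. They lie in $W=Q+\bar B$. Fix $\delta\in\{2^{-1},2^{-2},\dots\}$, and consider the indices with $\delta/2<\delta_i\le\delta$. Their caps do not meet $W'=Q+(1-\frac32\delta)\bar B$, because every $\zeta\in W'$ satisfies
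$$\langle\nu_i,\zeta-\lambda_i\rangle\le\delta_i+1-\tfrac32\delta\le1-\delta_i/2.$$
As $Q$ is convex, $W'$ contains a translate of $(1-\frac32\delta)W$. Thus $\operatorname{vol}(W\setminus W')\le C\delta$. By Lemma 2.2, there are at most $C\delta^{-(m-1)/2}$ such indices.

Summing over the dyadic numbers $\delta\ge\delta_*$ gives $N\le C\varepsilon^{-(m-1)/\beta}$ if $m\ge2$, and $N\le C\log(1/\varepsilon)$ if $m=1$. It remains to multiply by the number of intervals. □

We now construct objectives with prescribed minimizers, keeping the notation of Subsection 4.3.

**Theorem 5.2.** *Consider the constraints (4.4), and let $u$ be admissible. Let $T\subset[0,1]$ be nonempty, and suppose that there are $v:T\to\mathbb R$ and $0<a_1\le a_2$ such that*
$$a_1(t'-t)^\beta\le v(t')-v(t)\le a_2(t'-t)^\beta\qquad\text{for all }t<t'\text{ in }T. \tag{5.2}$$
*Then there is a $\beta$-Hölder function $g$ on $D$, strongly quasiconvex with a positive modulus, such that*
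$$\operatorname{Argmin}_{K_{\lambda_s}}g=\{x_s\}\qquad\text{for all }s\in I_T:=[0,1]^{m-1}\times T.$$
*For $\beta=1$, one may take $T=[0,1]$ and $v(t)=t$.*

*Proof.* Write $F_s(z)=F_{n_s,\eta}(z-x_s)$. Let $s,s'\in I_T$ and $\Delta=\Delta(s,s')$.

*First case: $t'\le t$.* By (4.7), $\langle n_s,x_{s'}-x_s\rangle=-\Delta$. So (4.6) and Lemma 4.4 iii) give
$$F_s(x_{s'})\le-\tfrac12\Delta^\beta\le-\tfrac12(t-t')^\beta.$$

*Second case: $t'>t$.* Now $\langle n_s,x_{s'}-x_s\rangle=-\Delta+2(t'-t)$. So (4.6) and Lemma 4.4 i) and iii) give
$$F_s(x_{s'})\le4(t'-t)^\beta.$$

Let $\varphi(r)=\frac14a_1r$ for $r\ge0$ and $\varphi(r)=2a_2r$ for $r\le0$. In both cases, (5.2) yields $v(t)+\varphi(F_s(x_{s'}))\le v(t')$, with equality for $s=s'$. Define
$$g(z)=\sup_{s=(\xi,t)\in I_T}\{v(t)+\varphi(F_s(z))\}.$$
By Lemma 4.5, the functions in the supremum are uniformly bounded and uniformly $\beta$-Hölder on $D$, and they are $\frac{a_1\eta}{4(2k-1)}$-strongly quasiconvex. Hence $g$ has the same properties.

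We have $g(x_s)=v(t)$. On $K_{\lambda_s}$, (4.5) gives $F_s\ge0$, so $g\ge v(t)$ there. Thus $x_s$ is a minimizer, and strong quasiconvexity makes it the only one. □

In these programs, a minimizer exists for every $\lambda\in\Lambda$, because $g$ is weakly lower semicontinuous and $K_\lambda$ is weakly compact.

**Corollary 5.3.** *Consider (4.4) with $m=1$, and let $y:[-1,0]\to B_Y$.*

(1) *There is a bifunction satisfying $(\mathcal C_1)$–$(\mathcal C_3)$ with $S_\lambda=\{(\lambda,y(\lambda))\}$ for all $\lambda\in[-1,0]$ if and only if $y$ is $\frac\beta2$-Hölder.*

(2) *There is a Lipschitz strongly quasiconvex function $g$ on $D$ with $\operatorname{Argmin}_{K_\lambda}g=\{(\lambda,y(\lambda))\}$ for all $\lambda\in[-1,0]$ if and only if $y$ is $\frac12$-Hölder.*

*Proof.* Necessity is contained in Proposition 3.3. For sufficiency, apply Theorems 4.6 and 5.2 to $u(t)=y(-t)$. □

**Corollary 5.4.** *Fix $m\ge1$ and $\beta\in(0,1]$. Over all programs satisfying the assumptions of Theorem 5.1, the supremum of $\dim_HS(\Lambda_0)$ is $2+(m-1)/\beta$. It is unchanged if one allows only finite-dimensional programs with constraints (4.4), and it is attained for $\beta=1$.*

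*Proof.* The upper bound is Theorem 5.1. For the lower bound, take $u$ from (4.10). If $\beta=1$, use Theorem 5.2 with $T=[0,1]$, and conclude as in Corollary 4.7.

If $\beta<1$, fix $0<\rho<\frac12$ and put $\vartheta=\log2/\log(1/\rho)$. For $\omega=(\omega_j)_{j\ge0}$ with $\omega_j\in\{0,1\}$, let
$$t_\omega=(1-\rho^k)\sum_{j\ge0}\omega_j\rho^{kj},\qquad v(t_\omega)=\sum_{j\ge0}\omega_j\rho^j,$$
and let $T$ be the set of all $t_\omega$. Suppose that $\omega$ and $\omega'$ first differ at the index $j$. Then $t_\omega-t_{\omega'}$ and $v(t_\omega)-v(t_{\omega'})$ have the same sign, and their absolute values are comparable to $\rho^{kj}$ and $\rho^j$ respectively. So (5.2) holds.

The fair coin-tossing measure on $T$ gives mass at most $Cl^{\beta\vartheta}$ to every interval of length $l$. Take its product with Lebesgue measure on $[0,1]^{m-1}$, and push it forward by $s\mapsto x_s$. By (4.11), a set of diameter $\varepsilon$ receives mass at most $C\varepsilon^{2\vartheta+(m-1)/\beta}$. Hence the program of Theorem 5.2 satisfies
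$$\dim_HS(\Lambda_0)\ge2\vartheta+(m-1)/\beta.$$
Finally, $\vartheta\to1$ as $\rho\to\frac12$. □

We do not know whether the supremum is attained when $\beta<1$.

**Example 5.5.** Let $\beta=1$ and $Y=\mathbb R^2$, and let $u(\xi,t)=\pi(t)$, where $\pi:[0,1]\to[0,1]^2$ is Hilbert's space-filling curve, which is $\frac12$-Hölder [18]. Theorem 5.2 gives a Lipschitz strongly quasiconvex program in $\mathbb R^{m+2}$ with $m$ moving linear inequalities. After deletion of the coordinate $p_m$, its minimizers for $\lambda\in\Lambda_0$ fill the $(m+1)$-dimensional cube $[-1,0]^{m-1}\times[0,1]^2$.

**Example 5.6.** The estimate (1.2) can be sharp at all pairs of parameters at once, including the order of its constant. Let $m=\beta=1$, $a\ge1$ and $Y=L^2(0,1)$. Let $B_Y$ be the ball of radius $a$ about $0$, and put $u(t)=a\mathbf 1_{[0,t]}$. Then (4.6) holds with $\eta=1/(4a^2)$.

Take $g=G$ from (4.8). Each $q_s$ is $\eta$-strongly convex, so $g$ is $\alpha$-strongly quasiconvex with $\alpha=1/(6a^2)$. Since $\|z-x_s\|\le5a$ on $D$, we have $\|\nabla q_s\|\le\frac72$ there, so $g$ is Lipschitz with $R=7$. Also $q_s\ge0$ on $K_{\lambda_s}$ and $g(x_s)=t$, so $x_s$ minimizes $g$ over $K_{\lambda_s}$. Recalling that $L=1$, we get
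$$\|x_\lambda-x_{\lambda'}\|\ge a\,|\lambda-\lambda'|^{1/2}\ge\frac17\Big(\frac{LR}\alpha\Big)^{1/2}|\lambda-\lambda'|^{1/2}\qquad\text{for all }\lambda,\lambda'\in[-1,0].$$
This has the same dependence on $LR/\alpha$ as the upper estimate in [2, Theorem 5.4].

**Remark 5.7.** The additional dimension disappears under strong convexity, by a standard use of Minty's parametrization [15]. Assume $(\mathcal C_4)$, and let $g$ be bounded and $\alpha$-strongly convex. The value function $V(\lambda)=\inf_{K_\lambda}g$ is then convex. Whenever the minimizers $x_\lambda$ and $x_{\lambda'}$ exist,
$$V(\theta\lambda+(1-\theta)\lambda')\le\theta V(\lambda)+(1-\theta)V(\lambda')-\alpha\theta(1-\theta)\|x_\lambda-x_{\lambda'}\|^2.$$
For $w\in\partial V(\lambda)$ and $w'\in\partial V(\lambda')$, it follows that
$$2\alpha\|x_\lambda-x_{\lambda'}\|^2\le\langle w-w',\lambda-\lambda'\rangle\le\tfrac14|(\lambda+w)-(\lambda'+w')|^2.$$
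Since $\partial V$ is bounded on $\Lambda_0$, the set $S(\Lambda_0)$ is a Lipschitz image of a bounded subset of $\mathbb R^m$, and its dimension is at most $m$.
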